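# The Optimal Sample Complexity of Sparse Explainable Networks at Every Width, Dimension and Softmax Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

SparXnet, introduced by Ledent and Liu, routes $d$ features through softmax weights into $K$ trainable Lipschitz functions of one variable. Its known guarantee requires $\tilde O(K/\epsilon^2)$ samples for excess risk $\epsilon$, and existing chain rules reduce this to $O(\log d/\epsilon^2)$. We determine the sample complexity of the model up to absolute constants. One formula covers every width $1\le K\le\infty$, every dimension, every degree of softmax saturation and every curvature of the loss. For the square and logistic losses and $K\le\min(d,1/\epsilon)$, a saturated network can be learned from $O(\sqrt K\epsilon^{-3/2}+K\log(ed/K)/\epsilon)$ samples, and one further explicit term gives the price of incomplete saturation. The bounds allow arbitrarily dependent features and a misspecified model. They are attained by a network with $2K$ pathways, and we show that $K$ pathways do not suffice in general.

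## 1 Introduction

A predictor assembled from a few functions of one variable can be inspected by plotting them. This makes such models attractive when decisions must be justified. These applications often have little data, so it matters how many samples the models need.

Ledent and Liu (2025) proposed SparXnet, in which each of $K$ pathways selects a feature through a softmax and transforms it by a learned $L$-Lipschitz function. Suppose the features are bounded by $\chi$, the output weights have $\ell^1$ norm at most $\Gamma$, and the loss is $\mathcal L$-Lipschitz and bounded by $B$. Their main theorem, proved for $K\le d$, bounds the excess risk of empirical risk minimization (ERM) by
$$
\frac{24\mathcal L}{\sqrt N}\big[15\chi L\Gamma\sqrt K+3\big]\sqrt{\log_2\big(12dN^2[\chi L\Gamma+1]\big)}\,\log N+6B\sqrt{\frac{\log(2/\delta)}{2N}}. \tag{1}
$$

Known results already remove $\sqrt K$ and the logarithms of $N$ from (1), as we explain in Section 2. However, the resulting bound is the same for one pathway as for infinitely many. It is also the same for a softmax that selects one feature as for one that mixes them all. It therefore cannot show what sparsity gains. We show that both distinctions matter once the loss has curvature, and we quantify them exactly.

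Our contributions are the following.

- We prove an upper bound on the sample complexity for all $K$, including $K>d$ and $K=\infty$. It separates the costs of learning the univariate functions, selecting features, and estimating the weights that an unsaturated softmax leaves on other features. For fixed $K$ and $d$ and a strongly convex loss, the rate improves from $N^{-1/2}$ to $N^{-2/3}$.
- We prove a matching lower bound for all learning algorithms. The two bounds differ by an absolute constant, with no logarithmic gap and no hidden dependence on $d$.
- We show that any algorithm restricted to $K$ pathways, including ERM, can need order $\log(d/K)/\epsilon^2$ samples even for the square loss.

Section 2 reviews earlier work, Section 3 defines the model and the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Related Works

**Learned Lipschitz functions.** Golowich et al. (2018) bounded the Rademacher complexity of a class composed with all univariate Lipschitz functions. Chu and Raginsky (2023, Proposition 2), building on Maurer (2014), removed the logarithms from that bound. Boedihardjo (2024) obtained related estimates for max-sliced Wasserstein distances. Rademacher complexity is unchanged by taking convex hulls, so these results give SparXnet the sample complexity $O(\log(ed)/\epsilon^2)$. This is the best distribution-free bound we know that holds for all $K$ and $d$. It is the zero-curvature case of Theorem 1, and we claim no novelty for that case. Follain and Bach (2024) study an infinite-width model with Sobolev activations and obtain rates no faster than $N^{-1/2}$.

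**Additive and ridge models.** Fast rates for sparse additive regression are due to Koltchinskii and Yuan (2010) and Raskutti et al. (2012), among others. Closest to our saturated case is Suzuki and Sugiyama (2013), whose rate for first-order smoothness is $K^{1/3}N^{-2/3}+K\log d/N$. They assume a correct model and a restricted eigenvalue condition, and their components have no trainable directions. Gaïffas and Lecué (2007) and Alquier and Biau (2013) treat one trainable direction. Klusowski and Barron (2017) prove lower bounds for ridge combinations using orthogonal sinusoids with integer frequencies. Our lower bound starts from this idea. It then attaches a whole family of univariate functions or perturbed directions to each frequency, with constants independent of $d$.

**Localization and aggregation.** Our localization argument is standard (Bartlett et al., 2005). Splitting a convex hull into a linear part and a residual of small Gaussian width is an idea of Bousquet et al. (2002). Lemma 5 is close to the localized width bound of Bellec (2019). The two-step estimator is the star algorithm of Audibert (2007). The geometric inequality we use for it is due to Liang et al. (2015), and Vijaykumar (2021) extended it beyond the square loss. Lee et al. (1998) identified non-convexity as an obstacle to fast proper learning.

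## 3 Methodology

We observe i.i.d. pairs $(x^1,y^1),\dots,(x^N,y^N)$ with $x^i\in[-\chi,\chi]^d$. Let $\Delta$ be the probability simplex in $\mathbb R^d$. We measure saturation by a *leakage* parameter $\kappa\in[0,1]$ and set
$$\Delta_\kappa=\{w\in\Delta:\max_u w_u\ge1-\kappa\}.$$
Let $\mathcal F_K$ be the class of functions
$$
F(x)=\sum_{j=1}^K\theta_jf_j(\langle W^j,x\rangle),\qquad \sum_j|\theta_j|\le\Gamma,\qquad W^j\in\Delta_\kappa,
$$
where each *link* $f_j:[-\chi,\chi]\to[-\chi L,\chi L]$ is $L$-Lipschitz. Let $\mathcal F_\infty$ be the uniform closure of $\bigcup_K\mathcal F_K$. All these classes are compact in the uniform norm and bounded by $A:=\chi L\Gamma$.

The value $\kappa=0$ gives a sparse additive model. The value $\kappa=1$ gives the closure of the class analysed in the proof of (1). That proof also allows weights summing to less than one, which can be absorbed into the link.

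For a loss $\ell$, let $\mathcal R$ and $\hat{\mathcal R}$ be the population and empirical risks, and let $F^*$ and $\hat F$ be their minimizers over $\mathcal F_K$. The excess risk of $F$ is $\mathcal R(F)-\mathcal R(F^*)$. The *star estimator* $\tilde F$ minimizes $\hat{\mathcal R}$ over
$$\{(1-\lambda)\hat F+\lambda G:\ G\in\mathcal F_K,\ 0\le\lambda\le1\}\subset\mathcal F_{2K}.$$
It is again a SparXnet, with the same $L$, $\Gamma$ and $\kappa$.

We write $\|\cdot\|$ for the $L^2$ norm under the law of $x$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants.

## 4 Theoretical Analysis

Define
$$
\Phi(a,b)=\min(a,b)\log\frac{e\max(a,b)}{\min(a,b)},\qquad D(r)=d\binom{d-1+\lfloor\kappa r\rfloor}{d-1},
$$
with $\Phi(0,b)=0$. Informally, $D(r)$ counts the pathways that can act independently at resolution $1/r$. For $t\ge1$, define the resolution $r$ and the *effective width* $k$ by
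$$
r=\min\{\rho\ge1:\ \rho^2\min(K,D(\rho))\ge t\},\qquad k=t/r^2.
$$
Then $1\le k\le\min(K,D(r))$. If $K\le d$, then simply $k=\min(K,t)$. Finally, put
$$
H(t)=k\Big[r+\log\Big(e+\frac dk\Big)+\Phi(\kappa^2r^2,d)\Big].
$$
Given an accuracy $\epsilon$, a confidence $\delta\in(0,1/4]$ and a curvature $\mu\ge0$, let
$$
t=\max\Big(1,\frac{\mu A^2}{\epsilon}\Big),\qquad N^*=\frac{\mathcal L^2A^2}{\epsilon^2}\cdot\frac{H(t)+\log(1/\delta)}{t}.
$$

**Theorem 1.** *Let $1\le K\le\infty$, $d\ge1$ and $\kappa\in[0,1]$. Suppose that $\ell(\cdot,y)$ is $\mathcal L$-Lipschitz on $[-A,A]$ for every $y$, that $0<\epsilon\le\mathcal LA$, and that $N\ge CN^*$.*

*(a) If $\mathcal R(F)-\mathcal R(F^*)\ge\frac\mu2\|F-F^*\|^2$ for all $F\in\mathcal F_K$, then $\hat F$ has excess risk at most $\epsilon$ with probability at least $1-\delta$.*

*(b) If $\ell(\cdot,y)$ is $\mu$-strongly convex on $[-A,A]$ for every $y$, then for every distribution, $\tilde F$ has excess risk at most $\epsilon$ with probability at least $1-\delta$.*

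The condition in (a) always holds with $\mu=0$, so the theorem covers the whole setting of (1). The next result shows that $N^*$ cannot be improved.

**Theorem 2.** *Let $K,d,\kappa$ be arbitrary, $0\le\mu A\le\mathcal L/2$ and $0<\epsilon\le c\mathcal LA$. Consider the $\mathcal L$-Lipschitz, $\mu$-strongly convex loss*
$$\ell_0(a,y)=\tfrac\mu2a^2-ya,\qquad y\in\{\pm\mathcal L/2\}.$$
*Suppose an algorithm returns an arbitrary $[-A,A]$-valued predictor, and that its excess risk is at most $\epsilon$ with probability at least $1-\delta$ under every distribution satisfying the condition in Theorem 1(a). Then $N\ge cN^*$.*

For $\mu>0$, the loss $\ell_0$ is the square loss $\frac\mu2(a-y/\mu)^2$ up to an additive constant. The formula for $N^*$ simplifies in the main regimes.

**Corollary 3.** *Fix $\delta=1/4$ and let $\mathcal L,A\asymp1$. If $\mu=0$, then $N^*\asymp\log(ed)/\epsilon^2$. If $\mu\asymp1$ and $\epsilon\le1$, the following hold.*

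*(i) For $K\le\min(d,1/\epsilon)$,*
$$
N^*\asymp\frac{\sqrt K}{\epsilon^{3/2}}+\frac{K\log(ed/K)}{\epsilon}+\frac1\epsilon\,\Phi\Big(\frac{\kappa^2}{\epsilon},Kd\Big).
$$

*(ii) For $K=\infty$ and $\kappa=1$,*
$$
N^*\asymp\frac{\log(ed)}{\epsilon^2}\ \text{ if }\log\frac1\epsilon\le d^{1/4},\qquad N^*\asymp\frac1d\,\epsilon^{-2+\frac1{d+1}}\ \text{ if }\epsilon\le(ed)^{-d}.
$$

The additional pathways in Theorem 1(b) cannot be dispensed with.

**Proposition 4.** *Let $K\le d/2$, $0<\mu A\le\mathcal L/2$ and $\epsilon\le c\mu A^2/K$. Suppose an algorithm with output in $\mathcal F_K$ has excess $\ell_0$-risk at most $\epsilon$ with probability at least $3/4$ under every distribution. Then $N\ge c\mathcal L^2A^2\log(d/K)/\epsilon^2$.*

These results have two consequences for the design of the model.

- **Approximate saturation is enough.** In Corollary 3(i), leakage changes $N^*$ by at most a constant factor as soon as $\kappa^2\log(ed)\le\sqrt{K\epsilon}$. In contrast, if $\kappa=1$ and $d\ge\epsilon^{-2}$, a single pathway already costs order $\log d/\epsilon^2$.
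- **Width has a limited cost.** The number of pathways enters only through $k$. Once $K$ exceeds the effective width of $\mathcal F_\infty$, further pathways leave $N^*$ unchanged.

Theorem 1(b) applies to regression with the square loss and $|y|\le Y$, where $\mu=2$ and $\mathcal L=2(A+Y)$. It also applies to binary cross entropy, with $\mu=e^{-A}/4$ and $\mathcal L=1$. For either loss, part (a) gives the same guarantee for plain ERM when the Bayes predictor lies in $\mathcal F_K$.

## 5 Conclusion

We have determined the sample complexity of SparXnet up to absolute constants, jointly in width, dimension, leakage, curvature, accuracy and confidence. Without curvature, sparsity and saturation bring no gain in the worst case. With curvature, their effect is given by the three terms of $H$. As with (1), the guarantees concern exact empirical minimizers, and we make no claim about the cost of computing them.

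# Appendix

## A Missing proofs

After dividing the inputs by $\chi$, the predictions by $A$ and the loss by $\mathcal LA$, we may assume $\chi=L=\Gamma=\mathcal L=1$. The standard facts (F1)–(F8) are stated in Section A.4.

Let $\mathrm{Lip}$ be the set of links, each extended by constants outside $[-1,1]$. A *pathway with anchor $j$* is a function
$$g_{j,f,v}(x)=f\big((1-\kappa)x_j+\kappa\langle v,x\rangle\big),\qquad f\in\mathrm{Lip},\ v\in\Delta.$$
Pathways are closed under multiplication by numbers in $[-1,1]$. Hence, for finite $K$, the class $\mathcal F_K$ consists of the convex combinations of $K$ pathways.

The function $\Phi$ is homogeneous of degree one and nondecreasing in each argument. Its definition gives
$$
\Phi(s,d)\le s\log(ed)+1,\qquad \Phi(s,d)\le d\log(ed)+2\sqrt s. \tag{2}
$$
For $\lambda\ge1$ we have $r(t)\le r(\lambda t)\le\sqrt\lambda\,r(t)$. Thus $r$, $k$ and $H$ are nondecreasing in $t$, while
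$$
H(t)/t=r^{-1}+r^{-2}\log(e+dr^2/t)+\Phi(\kappa^2,d/r^2)\quad\text{is nonincreasing in }t. \tag{3}
$$

### A.1 Proof of Main Theorem

Fix inputs $S=(x^1,\dots,x^N)$ and write $\|F\|_S^2=N^{-1}\sum_iF(x^i)^2$. With independent standard Gaussians $\gamma_i$, put
$$Z(F)=N^{-1/2}\sum_i\gamma_iF(x^i),\qquad \mathfrak G(\mathcal A)=\mathbb E_\gamma\sup_{F\in\mathcal A}Z(F).$$
We first divide the simplex and the set of pathways into cells of small Gaussian width $\mathfrak G$.

**Lemma 5.** *For $s>0$, the simplex $\Delta$ has a partition into at most $e^{2\Phi(s,d)}$ cells with the following property. For any centred $1$-subgaussian variables $\xi_1,\dots,\xi_d$ and any cell $\mathcal C$,*
$$\mathbb E\sup_{v\in\mathcal C}\langle v,\xi\rangle\le2\sqrt{\Phi(s,d)/s}.$$

*Proof.* Partition according to the integer vector $(\lfloor sv_u\rfloor)_u$. It takes at most $\binom{d+\lfloor s\rfloor}{d}\le e^{2\Phi(s,d)}$ values. Within a cell, $v$ is a fixed vector plus a vector in $[0,1/s]^d$ with sum at most one. So for every $\tau\ge0$, the expectation is at most
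$$\tau+\frac1s\sum_u\mathbb E(\xi_u-\tau)_+\le\tau+\sqrt{\frac\pi2}\,\frac ds\,e^{-\tau^2/2}.$$
Take $\tau=\sqrt{2\log(d/s)}$ if $s\le d$, and $\tau=0$ otherwise. ∎

**Lemma 6.** *Let $r\ge1$ and $h=r+\Phi(\kappa^2r^2,d)$. The set $\mathrm{Lip}\times\Delta$ has a partition into at most $e^{Ch}$ cells with the following property. If a family of functions satisfies*
$$
|G_{f,v}(x)-G_{f',v'}(x)|\le3\|f-f'\|_\infty+3\kappa|\langle v-v',x\rangle|\quad\text{on }[-1,1]^d, \tag{4}
$$
*then $\mathfrak G(\{G_{f,v}:(f,v)\in\mathcal C\})\le C\sqrt h/r$ for each cell $\mathcal C$.*

*Proof.* For each $l\ge0$, (F4) gives a partition $\mathcal P_l$ of $\mathrm{Lip}$ into at most $\exp(C2^lr)$ sets of diameter at most $2^{-l}/r$. Our cells are the products of a cell of $\mathcal P_0$ and a cell from Lemma 5 with $s=\kappa^2r^2$. If $\kappa=0$, we leave $\Delta$ undivided.

Attach an independent standard Gaussian $\zeta_{l,P}$ to each $P\in\mathcal P_l$, and set
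$$Y_f=\sum_{l\ge1}2^{1-l}r^{-1}\zeta_{l,\mathcal P_l(f)},$$
where $\mathcal P_l(f)$ is the cell containing $f$. Then
$$\mathbb E\sup_fY_f\le\sum_{l\ge1}2^{1-l}r^{-1}\sqrt{2C2^lr}\lesssim r^{-1/2}.$$

Let $f\ne f'$ share a cell of $\mathcal P_0$, and choose $l\ge1$ with $2^{-l}<r\|f-f'\|_\infty\le2^{1-l}$. The partition $\mathcal P_l$ separates them, so $\mathbb E(Y_f-Y_{f'})^2\ge2\|f-f'\|_\infty^2$. On each cell, (4) therefore shows that the increments of $Z(G_{f,v})$ are dominated by those of $3Y_f+5\kappa Z(\langle v,\cdot\rangle)$. The Sudakov–Fernique inequality and Lemma 5 bound the width by
$$C\Big(r^{-1/2}+\sqrt{\Phi(\kappa^2r^2,d)}/r\Big)\lesssim\sqrt h/r.\qquad∎$$

**Proposition 7.** *For all $S$, $t\ge1$ and $\rho>0$,*
$$
\mathfrak G\big(\{F-F^*:F\in\mathcal F_{2K},\ \|F-F^*\|_S\le\rho\}\big)\le C\sqrt{H(t)}\,(\rho+t^{-1/2}).
$$

*Proof.* Write $H=H(t)$, and note that $\sqrt h/r=\sqrt{kh/t}\le\sqrt{H/t}$. We identify functions with their restrictions to $S$. The convex hull of the pathways is then compact, so the closure in $\mathcal F_\infty$ adds nothing.

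We will find a linear space $E$ and sets $\mathcal V_1,\dots,\mathcal V_M$ with
$$
\mathcal F_{2K}\subset\bigcup_{i\le M}(E+\mathcal V_i),\qquad \dim E+\log M\lesssim H,\qquad \mathfrak G(\mathcal V_i)\lesssim\sqrt{H/t}. \tag{5}
$$
This suffices. Indeed, for $F\in E+\mathcal V_i$, project $F-F^*$ onto $E$ and onto $E^\perp$. The first components contribute at most $\rho\sqrt{\dim E}$ to the width. The second lie in a translate of a projection of $\mathcal V_i$, so they contribute at most $\mathfrak G(\mathcal V_i)$. By (F1), the union over $i$ adds at most $\rho\sqrt{2\log M}$.

*Case 1: $k=K$.* Write $F\in\mathcal F_{2K}$ as a convex combination $\sum_{i\le2K}\theta_ig_i$, and split its $i$th term into $\lceil K\theta_i\rceil$ equal parts. After padding with zeros, this expresses $F$ as $1/K$ times a sum of $3K$ pathways.

By Lemma 6, the pathways are covered by $M_0\le de^{Ch}$ sets of width at most $C\sqrt h/r$. Take $E=\{0\}$, and let the $\mathcal V_i$ be $1/K$ times the Minkowski sums of $3K$ of these sets. Widths add under Minkowski sums, so $\mathfrak G(\mathcal V_i)\lesssim\sqrt h/r$. The order of the summands is irrelevant, so
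$$\log M\le\log\binom{M_0+3K}{3K}\le3K\log\Big(e+\frac{eM_0}{3K}\Big)\lesssim H.$$

*Case 2: $k<K$.* We first construct a space $E$ with $\dim E\lesssim kr$ and approximations $Tg\in E$ of the pathways. They will satisfy $\|g-Tg\|_\infty\lesssim1/r$, and for each fixed anchor the residuals $g-Tg$ will satisfy (4). If $r=1$, we can take $E=\{0\}$ and $Tg=0$.

Suppose $r>1$, and choose $r'\in[\max(1,r/2),r)$ with $t/r'^2<K$. Minimality of $r$ gives $D(r')<t/r'^2\le4k$. Write
$$g_{j,f,v}(x)=f(x_j+\kappa z),\qquad z=\sum_{u\ne j}v_u(x_u-x_j)\in[-2,2].$$
On $[-2,2]$, the map $\alpha_s(z)=4\cos(\arccos(z/4)-s)$ is $2$-Lipschitz and satisfies $|\alpha_s(z)-z|\le4|s|$. With $p=\lfloor r'\rfloor$, $p'=\lfloor\kappa r'\rfloor$ and the kernels of (F5), set
$$Tg_{j,f,v}(x)=\iint f\big(\alpha_s(x_j)+\kappa\alpha_{s'}(z)\big)J_p(s)J_{p'}(s')\,ds\,ds'.$$

This is an even trigonometric polynomial in each of $\arccos(x_j/4)$ and $\arccos(z/4)$. It is therefore an algebraic polynomial of degree at most $p$ in $x_j$ and at most $p'$ in $z$. Since $z$ is linear in the $d-1$ differences $x_u-x_j$, all these functions lie in a space $E$ of dimension at most
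$$d(p+1)\binom{d-1+p'}{d-1}=(p+1)D(r')\le8kr.$$
The approximation error is at most $C/(p+1)+C\kappa/(p'+1)\lesssim1/r$. Condition (4) for $g-Tg$ follows from the Lipschitz bound on $\alpha_{s'}$.

In both subcases, let $\mathcal U_j$ be the set of residuals with anchor $j$, and put $X_j=\sup_{\mathcal U_j}Z$. By Lemma 6 and (F1),
$$\mathbb EX_j\le C\sqrt h/r+(C/r)\sqrt{2Ch}\lesssim\sqrt h/r,$$
and $X_j-\mathbb EX_j$ is $(C/r)$-subgaussian.

Grouping pathways by anchor shows that each $F$ lies in $E+\sum_ja_j\operatorname{conv}\mathcal U_j$ for some $a\in\Delta$. Apply Lemma 5 with $s=\min(k,d)$. Let $\mathcal V_i$ be the union of the sets $\sum_ja_j\operatorname{conv}\mathcal U_j$ over all $a$ in the $i$th cell. Then $\log M\le2\Phi(s,d)\lesssim H$, and
$$
\mathfrak G(\mathcal V_i)\le\max_j\mathbb EX_j+\mathbb E\sup_a\sum_ja_j(X_j-\mathbb EX_j)\lesssim\frac{\sqrt h+\sqrt{\log(e+d/k)}}{r}\lesssim\sqrt{H/t}.
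$$
This proves (5). ∎

*Proof of Theorem 1.* Under either hypothesis, $\mu\le2$. In (a), one of the constants $\pm1\in\mathcal F_K$ is at distance at least one from $F^*$, and $\mathcal R$ is $1$-Lipschitz. In (b), compare the loss at $-1$, $0$ and $1$. Hence $t\epsilon=\max(\epsilon,\mu)\le2$.

*Localization.* For $\rho\ge t^{-1/2}$, put
$$\mathcal B_\rho=\{F-F^*:F\in\mathcal F_{2K},\ \|F-F^*\|\le\rho\},\qquad \omega=\mathbb E\,\mathfrak G(\mathcal B_\rho)/\sqrt N.$$
Applying (F2) to the square function on $[-2,2]$ gives $\mathbb E\sup_{G\in\mathcal B_\rho}\|G\|_S^2\le\rho^2+12\omega$. Proposition 7 and Jensen's inequality then give $\omega\lesssim\sqrt{H/N}\sqrt{\rho^2+12\omega}$. Therefore
$$\omega\lesssim\rho\sqrt{H/N}+H/N.$$

*A uniform deviation bound.* Take $\lambda=0$ in (a) and $\lambda=\mu/18$ in (b). Define
$$\psi_F(x,y)=\ell(F(x),y)-\ell(F^*(x),y)+\lambda(F(x)-F^*(x))^2.$$
This is $2$-Lipschitz in $F(x)$ and vanishes when $F(x)=F^*(x)$. Let $P$ and $P_N$ denote population and empirical means, and put $u=H+\log(1/\delta)$.

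For each $i\ge0$, apply (F2) and (F3) with radius $\rho_i=2^it^{-1/2}$ and failure probability $\delta e^{-i-1}$. With probability at least $1-\delta$, for all $i$,
$$\sup_{F-F^*\in\mathcal B_{\rho_i}}(P-P_N)\psi_F\le C4^i\Big(\sqrt{\frac u{tN}}+\frac uN\Big).$$
For a given $F$, the smallest admissible $i$ satisfies $4^i\le1+4t\|F-F^*\|^2$. Since $N^*=u/(t\epsilon^2)$ and $t\epsilon\le2$, a large enough constant in $N\ge CN^*$ gives, for all $F\in\mathcal F_{2K}$,
$$
(P-P_N)\psi_F\le\frac\epsilon{18}\big(1+t\|F-F^*\|^2\big)\le\frac{5\epsilon}{18}+\frac\mu{18}\|F-F^*\|^2. \tag{6}
$$
The last step uses $t\epsilon\le\epsilon+\mu$ and $\|F-F^*\|\le2$.

*Part (a).* We have $P_N\psi_{\hat F}\le0$. By (6) and the hypothesis, the excess risk $\mathcal E$ of $\hat F$ satisfies $\mathcal E\le5\epsilon/18+\mathcal E/9$. Hence $\mathcal E\le\epsilon$.

*Part (b).* Let $\nu=\hat{\mathcal R}(F^*)-\hat{\mathcal R}(\tilde F)$, and recall that $\hat{\mathcal R}(\hat F)\le\hat{\mathcal R}(F^*)$. Comparing $\tilde F$ with $(\hat F+F^*)/2$ gives $\nu\ge\frac\mu8\|\hat F-F^*\|_S^2$. Since $\tilde F$ minimizes $\hat{\mathcal R}$ on the segment joining it to $\hat F$, we also have $\nu\ge\frac\mu2\|\hat F-\tilde F\|_S^2$. The triangle inequality yields
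$$\mu\|\tilde F-F^*\|_S^2\le(\sqrt8+\sqrt2)^2\nu=18\nu,$$
which means that $P_N\psi_{\tilde F}\le0$. The quadratic terms in (6) now cancel, and the excess risk of $\tilde F$ is at most $5\epsilon/18$. ∎

### A.2 Proof of the lower bound

**Proposition 8.** *For every $t\ge1$, there are a law of $x$ and $M\ge2$ functions in $\mathcal F_K$ such that $\log M\gtrsim H(t)$ and all pairwise squared distances are $\asymp1/t$.*

*Proof.* Rounding $k$ down loses at most a factor of two. So let $k\ge1$ be any integer and $r\ge1$ any real number with $k\le\min(K,D(r))$. Call a family of at least two functions a *packing* if its squared distances are $\asymp1/(kr^2)$. We seek packings whose log-cardinalities are at least constant multiples of
$$kr,\qquad k\log(e+d/k),\qquad k\Phi(\kappa^2r^2,d),$$
and we keep the largest. The law of $x$ may differ between them.

In Steps 2 and 4 we take $x=\tau\mathbf 1+\xi$, where $\tau$ is uniform on $[-\frac12,\frac12]$ and $\xi\in[-\frac12,\frac12]^d$ is independent of $\tau$. Then $\langle w,x\rangle=\tau+\langle w,\xi\rangle$ for $w\in\Delta$. We fix an even integer $R\in[C_1r,2C_1r]$, where $C_1$ is a large absolute constant, and write $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$.

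**Step 1: carriers.** Suppose $d\ge2$ and $\kappa r\ge1$. Put $n=d-1$ and $q=3\lfloor\kappa r\rfloor$, so that $\kappa r\le q\le3\kappa r$. We have
$$
\binom{n+q}{n}\Big/\binom{n+q/3}{n}=\prod_{i=1}^n\frac{q+i}{q/3+i}\ge\prod_{i=1}^n\frac{3+i}{1+i}=\frac{(n+2)(n+3)}6\ge d.
$$
Hence $k\le\binom{n+q}{n}$. We define a set of nonnegative integer vectors $m\in\mathbb Z^n$, called *carriers*.

- *Sparse case, $n\ge2500q$.* Take $15q$ disjoint blocks of $b=\lfloor n/(15q)\rfloor\ge166$ coordinates. A carrier has one entry equal to $1$ in each block and is zero elsewhere. Here $k\le(2en/q)^q\le(60eb)^q\le b^{2q}$.
- *Dense case, $n<2500q$.* The carriers are the elements of $\{1,\dots,b\}^n$, where $b=\lceil32e(1+q/n)\rceil$. Here $k\le(b/32)^n$.

In both cases $\|m\|_1\lesssim\kappa r$. Whenever we use carriers, we set $\xi_d=0$ and specify only the first $n$ coordinates of a weight vector. If these are nonnegative with sum at most $\kappa$, the last coordinate completes them to an element of $\Delta_\kappa$.

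**Step 2: a packing with $\log M\gtrsim kr$.** For weights $w^1,\dots,w^k$, let $G_l$ be the Gram matrix of the functions $e^{2\pi il\langle w^j,\xi\rangle}$, $j\le k$. We claim that the weights and the law of $\xi$ can be chosen so that
$$
\text{the matrices }G_l,\ R/2<l\le R,\text{ have in total at least }kR/8\text{ eigenvalues}\ge1/30. \tag{7}
$$
If $k\le d$, take $w^j=e_j$ and $\xi$ uniform on the cube. Then each $G_l$ is the identity.

If $k>d$, then $D(r)>d$, so Step 1 applies. Let $\xi_1,\dots,\xi_n$ be independent and uniform. Draw independent uniform carriers $m^j$, and put $w^j=2m^j/R$. These weights are admissible when $C_1$ is large.

Fix $l$, and set $\beta=2l/R\ge1$ and $\phi_m=e^{2\pi i\beta\langle m,\xi\rangle}$. Let $\Sigma=\mathbb E_m\,\phi_m\phi_m^*$, a positive operator of trace one. We show that the sum $s_k$ of its $k$ largest eigenvalues is at most $1/4$.

In the dense case, $\Sigma$ is a tensor product of $n$ copies of an operator $\Sigma_0$ with
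$$\operatorname{tr}\Sigma_0^2\le b^{-1}\sum_{z\in\mathbb Z}\operatorname{sinc}^2(\beta z)\le2/b.$$
Thus $s_k^2\le k(2/b)^n\le1/16$.

In the sparse case, $\Sigma$ is a tensor product of $15q$ copies of an operator $\Sigma_0$. Within a block, the $b$ functions $e^{2\pi i\beta\xi_u}$ have mutual inner products $\operatorname{sinc}^2\beta\le\pi^{-2}$. So the largest eigenvalue of $\Sigma_0$ is at most $1/2$, and the others are at most $1/b$. With $\alpha=1/\log b\le1$, this gives $\operatorname{tr}\Sigma_0^{1+\alpha}\le(1+e^{-1})/2\le e^{-1/3}$. By Hölder's inequality,
$$s_k^2\le s_k^{1+\alpha}\le k^\alpha\operatorname{tr}\Sigma^{1+\alpha}\le e^{2q-5q}\le1/16.$$

In both cases, the projection of $\phi_{m^j}$ onto the span of its predecessors has expected squared norm at most $s_k\le1/4$. Let $I_l$ be the set of $j$ for which this squared norm is at most $1/2$. Markov's inequality gives $\mathbb E|I_l|\ge k/2$, so some choice of carriers has $\sum_l|I_l|\ge kR/4$.

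By Gram–Schmidt, the principal submatrix of $G_l$ on $I_l$ has determinant at least $2^{-|I_l|}$. Its trace is $|I_l|$. If it has $z$ eigenvalues below $1/30$, then the inequality $\lambda\le e^\lambda$ bounds its determinant by $30^{-z}e^{|I_l|}$. This forces $z\le|I_l|/2$, and eigenvalue interlacing proves (7).

We now vary the links. Let $\Lambda(z)=(\frac1{2R}-\operatorname{dist}(z,\mathbb Z))_+$, and define
$$F_\sigma(x)=\frac1k\sum_{j=1}^k\sum_{p=1}^R\sigma_{jp}\,\Lambda\Big(\langle w^j,x\rangle-\frac pR\Big).$$
The translates of $\Lambda$ do not overlap, so $F_\sigma\in\mathcal F_K$ for every sign array $\sigma$. Write $\|F_\sigma\|^2=\sigma^*Q\sigma$, where $Q$ is real symmetric and $\operatorname{tr}Q\le1/(kR^2)$.

For $1\le l\le R$, the $l$th Fourier coefficient of $\Lambda$ is $\operatorname{sinc}^2(l/2R)/(4R^2)\ge1/(10R^2)$. Let $\hat\sigma_j(l)=R^{-1/2}\sum_p\sigma_{jp}e^{-2\pi ilp/R}$. Parseval's identity in $\tau$ gives, for all complex $\sigma$,
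$$\sigma^*Q\sigma\ge\frac1{100k^2R^3}\sum_{R/2<l\le R}\hat\sigma(l)^*G_l\,\hat\sigma(l).$$
The map $\sigma\mapsto\hat\sigma$ is unitary. By (7), $Q$ therefore has at least $kR/8$ eigenvalues that are at least $c/(k^2R^3)$.

Apply (F7) to the span of the corresponding eigenvectors. Two independent uniform sign arrays then satisfy $\|F_\sigma-F_{\sigma'}\|^2\gtrsim1/(kR^2)$, except with probability $2e^{-ckR}$. Condition each array on $\|F_\sigma\|^2\le2/(kR^2)$, an event of probability at least $1/2$. The failure probability becomes at most $8e^{-ckR}$. By a union bound, $\lfloor e^{ckR/2}/3\rfloor$ independent conditioned arrays form a packing with positive probability. For $C_1$ large, this gives $M\ge2$ and $\log M\gtrsim kr$.

**Step 3: a packing with $\log M\gtrsim k\log(e+d/k)$.** If $k>d$, Step 2 suffices. Otherwise, let $x$ be uniform on $\{\pm1\}^d$, and take $k$ disjoint blocks of $\lfloor d/k\rfloor$ features. Consider the functions $(kr)^{-1}\sum_{j\le k}\pm x_{u_j}$, with one signed feature from each block. Applying (F6) with an alphabet of size $2\lfloor d/k\rfloor$ gives the packing.

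**Step 4: a packing with $\log M\gtrsim k\Phi(\kappa^2r^2,d)$, when $\kappa r\ge1$.** By Step 2 and the second inequality in (2), we may assume that $d$ exceeds a large absolute constant. For the same reason, $\log M\gtrsim kd\log d$ is enough in the dense case.

Fix distinct carriers $m^1,\dots,m^k$. In the sparse case, we use carriers truncated to the first $2q$ blocks; there are $b^{2q}\ge k$ of these. We call the other $n'\ge n/2$ coordinates *free*. In the dense case, all $n'=n$ coordinates are free.

Using (F6), we build a set $\mathcal A$ of perturbations supported on the free coordinates.

- In the sparse case with $q^2\le n'$, take $q^2$ blocks of size $\lfloor n'/q^2\rfloor$. Each block is either zero or has a single entry $1/(2q)$.
- In the sparse case with $q^2>n'$, take entries in $\{0,\dots,b'\}/(2\sqrt{n'})$, where $b'=\lfloor q/\sqrt{n'}\rfloor$.
- In the dense case, use the same grid with $b'=\lfloor n^{1/8}\rfloor$.

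In each case $\mathcal A\subset[0,\frac12]^n$, its elements satisfy $\|a\|_1\lesssim q$, and distinct elements satisfy $\|a-a'\|_2^2\ge1/32$. In the sparse case, $\log|\mathcal A|\gtrsim\Phi(q^2,n')\gtrsim\Phi(\kappa^2r^2,d)$. In the dense case, $\log|\mathcal A|\gtrsim d\log d$.

Let $\xi_1,\dots,\xi_n$ be independent, each the average of four independent uniform variables on $[-\frac12,\frac12]$. Define
$$g_{j,a}=\sqrt2\cos\big(2\pi(R\tau+4\langle m^j+a,\xi\rangle)\big).$$
For $C_1$ large, $g_{j,a}/(2\sqrt2\pi R)$ is a pathway with weight vector $4(m^j+a)/R$. Integrating first over $\tau$ gives
$$\mathbb E\,g_{j,a}g_{j',a'}=\prod_{u\le n}\operatorname{sinc}^4\big(m^j_u-m^{j'}_u+a_u-a'_u\big).$$
Since $\operatorname{sinc}^4z\le e^{-6z^2}$ for $|z|\le1$, we have $1/3\le\|g_{j,a}-g_{j,a'}\|^2\le2$ whenever $a\ne a'$.

To control the interaction between carriers, let
$$\varrho=\max_j\sum_{j'\ne j}\max_{a,a'}\mathbb E\,g_{j,a}g_{j',a'}.$$
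In the sparse case $\varrho=0$, because distinct carriers differ by a nonzero integer in a coordinate that is not free. In the dense case $|a_u-a'_u|\le n^{-3/8}/2$. For every nonzero integer $z$, this gives $\operatorname{sinc}^4(z+a_u-a'_u)\le n^{-3/2}z^{-4}$. Summing over all nonzero integer vectors gives
$$\varrho\le(1+3n^{-3/2})^n-1\le1/200$$
for large $d$.

Finally, use (F6) to choose words $(a^1,\dots,a^k)\in\mathcal A^k$. Two distinct words satisfy
$$\frac k{24}-4k\varrho\le\Big\|\sum_j(g_{j,a^j}-g_{j,a'^j})\Big\|^2\le2k+4k\varrho.$$
The networks $(2\sqrt2\pi Rk)^{-1}\sum_jg_{j,a^j}$ therefore form a packing with $\log M\ge\frac k4\log|\mathcal A|$.

**Step 5: the case $s=\kappa^2r^2<1$.** By (2), $k\Phi(s,d)\le ks\log(ed)+k$. If $ks<1$, Step 3 suffices. Otherwise, apply Step 4 to the pair $(\lfloor ks\rfloor,1/\kappa)$ in place of $(k,r)$. This pair is admissible and changes $kr^2$ by a factor of at most two. It gives $\log M\gtrsim ks\log(ed)$, and Step 2 covers the remaining term $k$. ∎

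*Proof of Theorem 2.* After normalization, $y=\pm1/2$ and $\mu\le1/2$. We specify a distribution by the law of $x$ and the function $\eta(x)=\mathbb E[y\mid x]$. If $|\eta|,|\eta'|\le3/8$ and the law of $x$ is shared, the chi-square bound gives
$$
\mathrm{KL}(P_\eta\,\|\,P_{\eta'})\le10\|\eta-\eta'\|^2. \tag{8}
$$
Let $C_0$ be a large absolute constant.

*Suppose $t\ge C_0$,* so that $t=\mu/\epsilon$. Take $F_1,\dots,F_M$ from Proposition 8 at $t/C_0$, and set $\eta_i=\mu F_i/2$. Under the $i$th distribution, the excess risk of any $F$ is $\frac\mu2\|F-F_i/2\|^2$. In particular, the condition in Theorem 1(a) holds.

A successful output satisfies $\|F-F_i/2\|^2\le2/t$, which identifies $i$ when $C_0$ is large. By (8), the divergences are at most $C\mu^2/t=C\epsilon^2t$. Now (F8) gives
$$N\epsilon^2t\gtrsim H(t/C_0)+\log(1/\delta),$$
and $H(t/C_0)\ge H(t)/C_0$ by (3).

*Suppose $t<C_0$,* so that $\mu\le C_0\epsilon$. Let $x$ be uniform on $\{\pm1\}^d$, and set $\eta=\gamma\phi$, where $\phi\in\{\pm x_1,\dots,\pm x_d\}$ and $\gamma=4(C_0+1)\epsilon\le1/4$. Since $\gamma\ge\mu$, the conditional risk is minimized over $[-1,1]$ at $\phi(x)$. Thus $F^*=\phi$, and the condition in Theorem 1(a) holds.

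The excess risk of $F$ is at least $\gamma(1-\mathbb EF\phi)-\mu/2$, so success implies $\mathbb EF\phi\ge3/4$. Since $\|F\|\le1$, Bessel's inequality shows that this identifies $\phi$. By (8) and (F8), $N\epsilon^2\gtrsim\log(2d/\delta)$. This suffices, because $H(t)/t\le H(1)\lesssim\log(2d)$. ∎

### A.3 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* If $\mu=0$, then $t=r=k=1$ and $H\asymp\log(ed)$. If $\mu\asymp1$, the monotonicity of $H$ and (3) let us take $t=1/\epsilon$, and then $N^*\asymp tH(t)$. In (i), we have $k=K$ and $r=\sqrt{t/K}$, and the formula follows from the homogeneity of $\Phi$.

For (ii), first suppose $\log t\le d^{1/4}$. Since $D(p)\ge2^p$ for integers $p\le d-1$, we get $r\lesssim d^{1/4}$. By (3), $H(t)/t\asymp\log(ed)$.

Now suppose $t\ge(ed)^d$. The usual binomial estimates give $(\rho^2D(\rho))^{1/(d+1)}\asymp\rho/d$ for $\rho\ge d$. If $r<d$, then $t\le d^34^d$, so $d$ and $t$ are bounded. In all cases, therefore, $r\asymp d\,t^{1/(d+1)}\gtrsim d^2$. By (2), $H(t)\asymp kr=t/r$. ∎

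*Proof of Proposition 4.* Put $\rho=1/32$ and $\gamma=2^{13}\epsilon$. By the assumption on $\epsilon$, we may take $\gamma K\le\mu/64$.

Let $\beta$ be a uniform sign. Independently, let $\xi_1,\dots,\xi_d$ be i.i.d., equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set $x=\rho\xi$ if $\beta=1$ and $x=0$ otherwise. For a set $I$ of $K$ features, define labels $y=\pm1/2$ by
$$\mathbb E[y\mid\beta,\xi]=\frac\beta4+\gamma\,\mathbf 1_{\{\beta=1\}}\sum_{j\in I}(2|\xi_j|-1).$$
Note that $\mathbb Ey=0$.

We first compare a pathway $g=f(\langle w,\cdot\rangle)$ with $|x_j|$, where $w_j=\max_uw_u$. Put $V_\pm=\sum_uw_u\mathbf 1_{\{\xi_u=\pm1\}}$. Then $|\langle w,\xi\rangle|\le V_++V_--2V_+V_-$, and $\mathbb EV_+V_-=(1-\|w\|_2^2)/16\ge(1-w_j)/16$. Together with the triangle inequality, this gives
$$\mathbb E\big(|\langle w,\xi\rangle|-|\xi_j|\big)\le-\frac{1-w_j}8,\qquad \mathbb E\big||\langle w,\xi\rangle|-|\xi_j|\big|\le1-w_j.$$
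Also, $g-g(0)-|\langle w,x\rangle|\le0$ pointwise. Hence $U=g-g(0)-|x_j|$ satisfies $\mathbb E|U|\le-8\,\mathbb EU$.

Taking convex combinations, we can write every $F\in\mathcal F_K$ as
$$F=F(0)+G+U,\qquad G=\sum_ja_j|x_j|,\qquad U(0)=0,\qquad \mathbb E|U|\le-8\,\mathbb EU.$$
Here $a\in\Delta$ has at most $K$ nonzero entries and does not depend on $I$.

We have $\mathbb EF^2\ge\operatorname{Var}G-2\rho\,\mathbb E|U|$ and $\mathbb E[yU]\le\frac14\mathbb EU+\gamma K\,\mathbb E|U|$. Since $\mu\rho+\gamma K\le1/32$,
$$
\mathcal R(F)\ge\frac\mu2\operatorname{Var}G-\mathbb E[yG]=\frac{\mu\rho^2}{32}+\frac{\mu\rho^2}{16}\|a\|_2^2-\frac\rho{16}-\frac{\gamma\rho}4\sum_{j\in I}a_j.
$$
Equality holds for the network $G-\mathbb EG\in\mathcal F_K$. Comparing with $a=\mathbf 1_I/K$ and using $\|a\|_2^2\ge1/K$, we find that the excess risk of $F$ is at least
$$
\frac{\mu\rho^2}{16}\Big(\|a\|_2^2-\frac1K\Big)+\frac{\gamma\rho}4\Big(1-\sum_{j\in I}a_j\Big)\ge\frac{\gamma\rho K}8\Big\|a-\frac{\mathbf 1_I}K\Big\|_2^2.
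$$
Success therefore implies $\|a-\mathbf 1_I/K\|_2^2\le1/(32K)$.

By (F6), there are at least $\lfloor d/K\rfloor^{K/4}$ sets $I$ whose vectors $\mathbf 1_I/K$ have squared distances at least $1/(4K)$. A successful output identifies $I$ among them. By (8), the divergences are at most $C\epsilon^2K$, even if $(\beta,\xi)$ is revealed. The claim follows from (F8). ∎

### A.4 Some classic lemmas

The following results are known. Facts (F1)–(F3) can be found in Boucheron et al. (2013). A centred variable $X$ is called $\rho$-subgaussian if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$.

**(F1) Gaussian concentration and comparison.** If $\|F\|_S\le\rho$ for all $F\in\mathcal A$, then $\sup_{\mathcal A}Z-\mathfrak G(\mathcal A)$ is $\rho$-subgaussian. Consequently, the width of a union of $M$ such sets exceeds the largest of their widths by at most $\rho\sqrt{2\log M}$. If the increments of one centred Gaussian process are dominated in $L^2$ by those of another, its expected supremum is no larger (Sudakov–Fernique).

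**(F2) Symmetrization, contraction and comparison with Gaussians.** If $\psi(\cdot,x,y)$ is $\lambda$-Lipschitz for all $x,y$, then
$$\mathbb E\sup_{G\in\mathcal B}(P-P_N)\psi(G(x),x,y)\le3\lambda\,\mathbb E\,\mathfrak G(\mathcal B)/\sqrt N.$$

**(F3) Talagrand's inequality.** Let $V=\sup_\psi(P-P_N)\psi$ over a separable class with $\|\psi\|_\infty\le b$ and $P\psi^2\le\sigma^2$. With probability at least $1-e^{-z}$,
$$V\le2\,\mathbb EV+\sigma\sqrt{2z/N}+Cbz/N.$$

**(F4) Lipschitz entropy** (Kolmogorov and Tikhomirov, 1959). For $0<\eta\le1$, the set $\mathrm{Lip}$ has a partition into at most $e^{C/\eta}$ sets of uniform diameter at most $\eta$.

**(F5) Jackson kernels** (DeVore and Lorentz, 1993, Chapter 7). For each integer $p\ge0$, there is an even probability density $J_p$ on $[-\pi,\pi]$ which is a trigonometric polynomial of degree at most $p$ and satisfies $\int|s|J_p(s)\,ds\le C/(p+1)$.

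**(F6) Gilbert–Varshamov bound.** Over an alphabet of size $b\ge2$, there are at least $\max(2,b^{p/4})$ words of length $p$ with pairwise Hamming distances at least $p/8$. This follows by greedy selection, since a ball of radius $p/8$ contains at most $2^{0.55p}b^{p/8}\le b^{3p/4}$ words.

**(F7) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\Pi$ is an orthogonal projection of rank $p$ and $\sigma,\sigma'$ are independent uniform sign vectors, then
$$\mathbb P\big(\|\Pi(\sigma-\sigma')\|_2^2\le p\big)\le2e^{-cp}.$$

**(F8) A Fano-type inequality.** Suppose $M\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\nu$. If a test based on $N$ samples identifies each of them with probability at least $1-\delta\ge3/4$, then $N\nu\ge\frac18\log(M/\delta)$.

Indeed, some answer $j\ne1$ has probability at most $\delta/(M-1)$ under the first distribution. The same answer has probability at least $3/4$ under the $j$th. Data processing then gives
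$$N\nu\ge\frac34\log\frac{M-1}\delta-\log2\ge\frac18\log\frac M\delta.$$
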